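# The Cost of Exact Tests in Lasso Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lasso screening rule encloses the dual solution in a region, typically a sphere cut by $m$ half spaces, and tests every feature against it. Wang and Ramadge reduced this test to an $m$-dimensional convex program, solved once per feature. This paper shows that, after the region is preprocessed, the program can be replaced by $O(m\log(mL))$ sign tests of linear forms, where $L$ is the bit length of the half spaces. Any feature in $\mathbb R^n$ is then tested, with no margin assumption, in $O(nm+m^2\log(mL))$ arithmetic operations. The first term is unavoidable in general. The same argument applies to the lasso itself. For a fixed dictionary of $p$ features, an expected $O(n\log(pL))$ sign tests determine exactly which dual constraints are active, for any signal and penalty, and this is optimal. The decision trees are randomized and exponentially large, but they never reject a feature wrongly.

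## 1. Introduction

The lasso [1] encodes a signal $x\in\mathbb R^n$ in a dictionary $B=[b_1,\dots,b_p]$ by solving
$$\min_{w\in\mathbb R^p}\ \tfrac12\|x-Bw\|_2^2+\lambda\|w\|_1. \tag{1}$$
If $\tilde w$ is a solution, the dual solution is $\tilde\theta=(x-B\tilde w)/\lambda$. A feature with $|b_i^T\tilde\theta|<1$ has zero weight in every solution. Safe screening [2–5] finds such features in advance. It encloses $\tilde\theta$ in a region $\mathcal R$, and rejects $b$ when $\mu(b)=\max_{\theta\in\mathcal R}\theta^Tb$ and $\mu(-b)$ are both less than $1$.

The usual region is a sphere cut by $m$ half spaces, and closed forms exist for $m=1$ and $m=2$ [3, 4]. More half spaces reject more features, but make each test more expensive. Wang and Ramadge [6] used symmetry to replace $b$ by its projection onto the span of the normals. This takes $O(nm)$ operations and leaves a convex program in dimension $m$. Whether tighter regions are affordable then depends on the cost of that program.

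All features share the region, so it can be preprocessed. There is a formula for each set of active half spaces, and each formula takes $O(m^2)$ operations. The difficulty is to find the right one among as many as $2^m$ cases. The same difficulty arises in explicit quadratic programming [7]. Binary search trees are used there in practice [8, 9], but a test may cut most of the cases, so their depth is not guaranteed to be logarithmic in the number of cases.

The best worst-case bounds we know come from point location in hyperplane arrangements [10–14]. Hopkins, Kane, Lovett and Mahajan [14] locate a point among $H$ hyperplanes in $\mathbb R^d$ with $\tilde O(d\log H)$ randomized sign tests. Our cases have exponentially many walls. Their result therefore gives $\tilde O(m^2)$ tests and $\tilde O(m^3)$ operations for screening, and $\tilde O(n^2\log p)$ tests for (1).

This paper removes a factor of the dimension from both bounds.

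- The screening test takes $O(m\log(mL))$ sign tests and $O(nm+m^2\log(mL))$ operations (Theorem 2). When $n\ge m\log(mL)$, the whole test costs a constant times the projection in [6]. For generic half spaces, that cost is necessary (Proposition 3).
- For a fixed dictionary, the lasso is solved exactly with an expected $O(n\log(pL))$ sign tests and $O(n^2\log(pL))$ operations. No incoherence or general position is assumed, and the number of tests is optimal (Theorem 3).

Both results follow from one theorem on complementarity problems. Its main ingredient, Proposition 1, says that solutions which cannot be told apart at a fixed *relative* precision share their large coordinates. This allows a search over solutions in place of a search over walls.

Several ideas are borrowed. Elimination guided by counting goes back to Fredman [15]. The alternative between a spread family and a clustered one is familiar from nearest neighbor search [16]. Our relative boxes are analogous to Macbeath regions [17]. Treating real inputs one scale at a time follows Frank and Tardos [18], and a random linear form serves as the unit of scale in [14]. Lemma 6 is an approximate and indefinite version of the cross-complementarity of solutions of a monotone problem [19].

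## 2. Core Problem

Let $C=\{u\in\mathbb R^d: g_k^Tu\ge0,\ k=1,\dots,m\}$ be a pointed cone with nonempty interior. Let $C^*=\operatorname{cone}(g_1,\dots,g_m)$ be its dual, and let $M$ be a $d\times d$ matrix. The entries of $M$ and the $g_k$ are integers of absolute value at most $2^L$, with $L\ge2$. Given $c\in\mathbb R^d$, the core problem is to find $(u,v)$ with
$$c=u-Mv,\qquad u\in C,\quad v\in C^*,\quad u^Tv=0. \tag{2}$$
Fix a set $\Omega\subseteq\mathbb R^d$ that is closed under positive scaling, and call a solution *admissible* if $u\in\Omega$. We assume two conditions.

**(A)** If $s^TMs<0$, then $s^Tu$ is nonzero and has the same sign for all $u\in\Omega$.

**(B)** For each nonzero face $G$ of $C$, the map $(u,v)\mapsto u-Mv$ is injective on $\operatorname{span}G\times G^\perp$. In addition, either $M$ is invertible, or $\ker M$ is spanned by an interior point of $C^*$ and $0\notin\Omega$.

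A *test* returns the sign $(-,0,+)$ of a linear form in the input. A randomized decision tree is a distribution over finite trees of tests. The tree may depend arbitrarily on $C$, $M$ and $\Omega$, and the input is an arbitrary real vector. Arithmetic operations have unit cost.

We first put screening in this form. If the sphere has center $q$ and radius $r$, the substitution $z=(\theta-q)/r$ turns the condition $\mu(b)<1$ into
$$\bar\mu(b):=\max\{b^Tz:\ \|z\|_2\le1,\ n_k^Tz+\psi_k\le0,\ k=1,\dots,m\}<\tau, \tag{3}$$
where $\tau=(1-q^Tb)/r$. We take the inequalities to be rational, with $n_k\ne0$, and scale them so that $f_k=(-\psi_k,n_k)$ is an integer vector of length at most $2^L$.

Call the region *regular* if it has nonempty interior and no intersection of its bounding hyperplanes meets the ball in exactly one point. Such a tangency can be removed by an arbitrarily small increase of the radius.

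On $\mathbb R^{n+1}$ let $[y,y']=y^TJy'$, where $J=\operatorname{diag}(1,-I)$, and let $\mathcal L=\{(y_0,\bar y):y_0>\|\bar y\|_2\}$. With $f=(\tau,b)$,
$$[f,(1,z)]=\tau-b^Tz,\qquad [f_k,(1,z)]=-(n_k^Tz+\psi_k).$$
Let $d\le\min(m,n+1)$ be the rank of the $f_k$, and let the columns of $P$ be $d$ independent vectors among them. Choose integer vectors $g_k$ such that $Pg_k$ is a positive multiple of $f_k$. Set
$$M=-P^TJP,\qquad c=P^TJf,\qquad \Omega=P^TJ\mathcal L. \tag{4}$$
By Cramer's rule, $M$ and the $g_k$ can be taken to have $\operatorname{poly}(d,L)$ bits.

**Lemma 1.** *For a regular region, the data (4) satisfy the assumptions of the core problem.*

*Proof.* The $g_k$ span $\mathbb R^d$, so $C$ is pointed. An interior point $z$ of the region gives an interior point $P^TJ(1,z)$ of $C$.

If $s^TMs<0$, then $Ps\in\pm\mathcal L$. Any two vectors of $\mathcal L$ have a positive product under $[\cdot,\cdot]$, which proves (A).

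Let $G$ be any face, possibly zero. Suppose $u=Mv$ with $u\in\operatorname{span}G$ and $0\ne v\in G^\perp$. Then $[Pv',Pv]=0$ for all $v'\in G^\perp$. In particular $[Pv,Pv]=0$, so $Pv$ is a multiple of some $(1,z)$ with $\|z\|_2=1$.

The space $PG^\perp$ is spanned by a subset of the $f_k$, and $z$ lies on all of the corresponding hyperplanes. Every $z'$ on these hyperplanes satisfies $[(1,z),(1,z')]=0$, that is, $z^Tz'=1$. Their intersection therefore meets the ball only at $z$, contrary to regularity. Hence (B) holds, with $M$ invertible. ∎

**Lemma 2.** *If $v\in C^*$ and $f-Pv\in\mathcal L$, then $\bar\mu(b)<\tau$. Conversely, if $\bar\mu(b)<\tau$, then (2) has an admissible solution with $f-Pv\in\mathcal L$.*

*Proof.* For $z$ in the region,
$$\tau-b^Tz=[f-Pv,(1,z)]+[Pv,(1,z)]>0.$$
This gives the first claim.

For the converse, minimize $[f,y]$ subject to $y_0\ge(1+\|\bar y\|_2^2)^{1/2}$ and $[f_k,y]\ge0$ for all $k$. On this set $[f,y]\ge(\tau-\bar\mu(b))y_0$, so the minimum is attained and is positive. By scaling, a minimizer has $[y,y]=1$. Slater's condition holds, and the KKT conditions give
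$$f=\nu y+\sum_k\alpha_kf_k,\qquad \alpha_k\ge0,\quad \alpha_k[f_k,y]=0.$$
Taking the product with $y$ shows that $\nu=[f,y]>0$. Define $v$ by $Pv=\sum_k\alpha_kf_k$, and put $u=P^TJ(\nu y)$. This pair has the required properties. ∎

The lasso is a second instance. Let $B$ have integer entries and rank $n$. Take $d=n+1$, the $2p$ generators $(1,\mp b_i)$, and
$$M=\operatorname{diag}(0,I),\qquad c=(\lambda,x),\qquad \Omega=\{u:u_0>0\}. \tag{5}$$

**Lemma 3.** *The data (5) satisfy the assumptions of the core problem. For $\lambda>0$, problem (2) has an admissible solution. Every solution has $u=(\lambda,\lambda\tilde\theta)$, and any nonnegative representation*
$$v=\sum_i\alpha_i^+(1,-b_i)+\sum_i\alpha_i^-(1,b_i)$$
*gives a solution $w=\alpha^+-\alpha^-$ of (1).*

*Proof.* Problem (2) says that $u=(\lambda,x-Bw)$, that $|b_i^T(x-Bw)|\le\lambda$ for all $i$, and that $b_i^T(x-Bw)=\pm\lambda$ whenever $\alpha_i^\pm>0$. These are the optimality conditions of (1).

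The point $(1,0)$ is interior to $C$. Since $B$ has rank $n$, we have $u_0>0$ on $C\setminus\{0\}$. So $C$ is pointed, and $(1,0)$, which spans $\ker M$, is interior to $C^*$.

Condition (A) is vacuous. If $u=Mv$ and $u^Tv=0$, then $v\in\ker M$ and $u=0$. If $v$ is also orthogonal to a nonzero face, then $v=0$. This proves (B). ∎

## 3. A Subdivision of the Core Problem

From here on, $\|\cdot\|$ denotes the maximum norm or its operator norm. We write $X\lesssim X'$ if $X\le2^{\operatorname{poly}(d,L)}X'$ for a universal polynomial.

Let $\mathcal I$ be the disjoint union of the sets of nonzero faces of $C$ and of $C^*$. For $F\in\mathcal I$, let $p_F$ be a sum of $\dim F$ independent integer generators of extreme rays of $F$. For faces of $C^*$, take these generators among the $g_k$. There is one exception: if $M$ is singular, let $p_{C^*}$ be an integer point of $\ker M$ interior to $C^*$. Each $p_F$ lies in the relative interior of $F$. By Cramer's rule we can arrange that $\|p_F\|\lesssim1$.

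These points define the barycentric subdivisions of the two cones. Every point of either cone is uniquely a positive combination of the $p_F$ along a chain of faces. For $a\in\mathbb R^{\mathcal I}$ put
$$u(a)=\sum_{F\text{ face of }C}a_Fp_F,\qquad v(a)=\sum_{F\text{ face of }C^*}a_Fp_F,\qquad Aa=u(a)-Mv(a).$$
We identify a solution of (2) with its coefficient vector $a\ge0$, so that $c=Aa$.

For a face $G$ of $C$, the conjugate face $G^\diamond=C^*\cap G^\perp$ has dimension $d-\dim G$. A *cell* is the union of a maximal chain of nonzero faces of $G$ and a maximal chain of nonzero faces of $G^\diamond$. If $M$ is singular we require $G\ne0$. Each cell has $d$ elements.

**Lemma 4.** *There are at most $(d+1)m^d$ cells. Every admissible solution is supported in a cell, and every $a\ge0$ supported in a cell solves (2) for $c=Aa$. For each cell $S$, the matrix $A_S$ is invertible and $\|A_S\|,\|A_S^{-1}\|\lesssim1$.*

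*Proof.* By conjugation, a cell is a maximal chain of faces of $C$ with one marked member $G$. Going down such a chain, each face is obtained by making one more constraint tight. This gives the count.

For an admissible solution, take $G$ to be the smallest face containing $u$. Then $v\in G^\diamond$, and the two chains extend to a cell. Conversely, $G$ and $G^\diamond$ are orthogonal. The last claim follows from (B) and Cramer's rule. ∎

Let $\sigma\subset\mathcal I$ be the union of a maximal chain of $C$ and a maximal chain of $C^*$. Regard each $p_F$ as a point of $\mathbb R^d\times\mathbb R^d$, lying in the appropriate factor. Given $R$, let $\ell_\sigma$ be the linear form with $\ell_\sigma(p_F)=R^{\dim F}$ for all $F\in\sigma$. Define $e^\sigma\in\mathbb R^{\mathcal I}$ by
$$e^\sigma_F=\ell_\sigma(p_F)-R^{\dim F}.$$

**Lemma 5.** *There is $R\lesssim1$ such that, for every $\sigma$, we have $e_F^\sigma=0$ for $F\in\sigma$ and $e_F^\sigma\ge1$ for $F\notin\sigma$. The coefficients of $\ell_\sigma$ are $\lesssim1$ in absolute value.*

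*Proof.* Let $F\notin\sigma$, and let $F_1\subset\dots\subset F_d$ be the chain of $\sigma$ in the same cone. Take the least $j$ with $F\subseteq F_j$. Then $\dim F<j$ and $p_F=\sum_{i\le j}\alpha_ip_{F_i}$.

Both $p_F$ and $p_{F_j}$ lie in $F_j$ and off its facet $F_{j-1}$, so $\alpha_j>0$. Cramer's rule gives $\alpha_j\ge1/\kappa_0$ and $|\alpha_i|\le\kappa_0$, for some $1\le\kappa_0\lesssim1$. With $R=(d+2)\kappa_0^2$,
$$\ell_\sigma(p_F)\ge R^j/\kappa_0-d\kappa_0R^{j-1}\ge2R^{j-1}\ge R^{\dim F}+1.$$
The bound on the coefficients is again Cramer's rule. ∎

## 4. The Stability of Solutions Under Relative Perturbation

Fix $E\subseteq\mathcal I$, which will be the part of the support found so far. For $y\in\mathbb R^{\mathcal I}$, let $y^\circ$ be $y$ with its coordinates in $E$ set to zero. Call an admissible solution $a$ *normalized* if $a_i>0$ for $i\in E$ and $a_i\le1$ for $i\notin E$.

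Let $\mathcal F$ be a finite nonempty family of normalized solutions, for various inputs. Put
$$\bar a_i=\max_{a\in\mathcal F}a_i,\qquad Y=\operatorname{conv}\bigcup_{a\in\mathcal F}\{y:|y|\le a^\circ\},$$
where the inequality is coordinatewise. For $0<\varepsilon\le1$, call $\mathcal F$ *$\varepsilon$-tight* if every pair $a,a'\in\mathcal F$ has a *witness* $y\in\mathbb R^{\mathcal I}$ with
$$y^\circ\in a^\circ-a'^\circ+\tfrac1{100}Y,\qquad \|Ay\|\le\varepsilon. \tag{6}$$
Throughout this section $\mathcal F$ is $\varepsilon$-tight.

Two observations will be used repeatedly. First, a witness has $y^\circ\in2.01\,Y$, so $\|y^\circ\|_1\le3d$. Since $E$ lies in a cell, Lemma 4 and (6) then give $\|y\|_1\lesssim1$.

Second, if $F$ is a face of $C$ and $F'$ is a face of $C^*$, then $p_F^Tp_{F'}$ is a nonnegative integer. It vanishes when both faces occur in one solution. As $E$ occurs in every member, the coordinates in $E$ contribute nothing to any product $u(\cdot)^Tv(\cdot)$ of members and witnesses.

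We first show that the members are nearly complementary to one another.

**Lemma 6.** *The number $\Gamma=\max_{a,a'\in\mathcal F}u(a)^Tv(a')$ satisfies $\Gamma\lesssim\varepsilon$.*

*Proof.* By nonnegativity, $|u(y)^Tv(y')|\le\Gamma$ for all $y,y'\in Y$. For witnesses $y,y'$, the identity $Mv(y')=u(y')-Ay'$ gives
$$\big|v(y)^TMv(y')-v(y^\circ)^Tu(y'^\circ)\big|\le\varepsilon',$$
with a common bound $\varepsilon'\lesssim\varepsilon$. Suppose that $\Gamma>10\varepsilon'$. Then $|v(y)^TMv(y')|\le5\Gamma$ for all witnesses.

Take a pair $a,a'$ attaining $\Gamma$, let $y$ be its witness, and put $s=v(y)$. We have
$$u(a-a')^Tv(a-a')=-u(a)^Tv(a')-u(a')^Tv(a)\le-\Gamma.$$
The term from $\frac1{100}Y$ in (6) changes this product by at most $\Gamma/10$. Hence $s^TMs\le-0.8\,\Gamma$. Replacing $(a,a',y)$ by $(a',a,-y)$ if necessary, we may assume by (A) that $s$ is positive on $\Omega$.

Let $u=u(a)$, and let $a''\in\mathcal F$ maximize $v(a'')^Tu$, with value $\Gamma_0\ge0$. Let $y'$ be a witness for $(a,a'')$, and put $s'=v(y')$. By (6),
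$$s^Tu\le\tfrac1{100}\Gamma_0,\qquad s'^Tu\le-\tfrac{99}{100}\Gamma_0.$$
So $(s+\alpha s')^Tu$ is positive at $\alpha=0$ and nonpositive at $\alpha=1/20$. It therefore vanishes at some $\alpha$ in this interval. But throughout the interval,
$$(s+\alpha s')^TM(s+\alpha s')\le(-0.8+10\alpha+5\alpha^2)\Gamma<0.$$
This contradicts (A). ∎

**Lemma 7.** *There are a number $\varepsilon_2\lesssim\sqrt\varepsilon$ and a cell that contains $E$ and every $i$ with $\bar a_i>\varepsilon_2$.*

*Proof.* Let $\varepsilon_1=\sqrt\Gamma$, and call $i$ *large* if $i\in E$ or $\bar a_i>\varepsilon_1$. Take a large face $F$ of $C$ and a large face $F'$ of $C^*$. If either is in $E$, then $p_F^Tp_{F'}=0$. Otherwise $\bar a_F\bar a_{F'}\,p_F^Tp_{F'}\le\Gamma$, and integrality gives the same conclusion. So if $G$ is the smallest face containing all large faces of $C$, then $G^\diamond$ contains all large faces of $C^*$.

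Let $y$ be a witness. Its coordinates that are not large have $\ell_1$ norm at most $3d\varepsilon_1$. The remaining coordinates represent a point of $\operatorname{span}G\times G^\perp$ whose image under $(u,v)\mapsto u-Mv$ has norm $\lesssim\sqrt\varepsilon$. By (B) and Cramer's rule, $(u(y),v(y))$ is within distance $\lesssim\sqrt\varepsilon$ of a multiple of $(0,p_{C^*})$. The multiple can be taken to be zero unless $M$ is singular and $G=0$.

All the forms $\ell_\sigma$ agree at $(0,p_{C^*})$. Thus, for any $\sigma$ and $\sigma'$,
$$\big|y^T(e^{\sigma'}-e^\sigma)\big|=\big|(\ell_{\sigma'}-\ell_\sigma)(u(y),v(y))\big|\lesssim\sqrt\varepsilon. \tag{7}$$

For each member $a$, choose a pair of maximal chains $\sigma(a)$ containing its support. Then $e^{\sigma(a)}$ vanishes on that support, and in particular on $E$. Let $\Gamma'=\max_{a,a'}a^Te^{\sigma(a')}$. For a maximizing pair and its witness, Lemma 5 and (6) give
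$$y^T\big(e^{\sigma(a')}-e^{\sigma(a)}\big)\ge a^Te^{\sigma(a')}+a'^Te^{\sigma(a)}-\tfrac2{100}\Gamma'\ge\Gamma'/2.$$
By (7), $\Gamma'\lesssim\sqrt\varepsilon$.

Put $\varepsilon_2=\max(\varepsilon_1,\Gamma')$. By Lemma 5, every $i$ with $\bar a_i>\varepsilon_2$ lies in every $\sigma(a')$. Together with $E$, these indices therefore form a chain in $G$ and a chain in $G^\diamond$. These chains extend to a cell, unless $M$ is singular and $G=0$.

In that last case, no admissible solution uses the face $C^*$, because $0\notin\Omega$. The second chain then lies in a facet of $C^*$, and we replace $G$ by the ray conjugate to that facet. ∎

**Proposition 1.** *There is $\kappa\lesssim1$ such that, for every $E$ and every $\varepsilon$-tight family,*
$$i\notin E,\quad \bar a_i\ge4\kappa\sqrt\varepsilon\qquad\Longrightarrow\qquad a_i\ge\bar a_i/2\ \text{ for all }a\in\mathcal F.$$

*Proof.* Let $S$ be the cell of Lemma 7. Outside $S$, a witness $y$ has $\ell_1$ norm at most $3d\varepsilon_2$. Since $\|Ay\|\le\varepsilon$, Lemma 4 gives $\|y\|\le\kappa\sqrt\varepsilon$ for some $\kappa\lesssim1$. By (6),
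$$|a_i-a_i'|\le\bar a_i/100+\kappa\sqrt\varepsilon\qquad(i\notin E).$$
Now take $a'$ with $a_i'=\bar a_i$. ∎

We enlarge $\kappa$ so that it is at least $2$ and bounds every $\|A_S\|$ and $\|A_S^{-1}\|$.

The relative tolerance $1/100$ in (6) does not depend on the conditioning. This is why the final bound contains $\log L$ and not $L$.

## 5. Elimination by Linear Tests

Fix $0<\gamma\le1/9$, and put $K=d^2/\gamma$ and $D=24K^3$. In this section the ambient space has dimension at most $d$, and tests may be affine.

**Lemma 8.** *For any norm $|\cdot|$ there is a random linear form $\xi$ such that $|\xi(y)|\le|y|$ always, and $\Pr\big(|\xi(y)|\le|y|/K\big)\le\gamma$ for each $y\ne0$.*

*Proof.* An Auerbach basis gives forms $\phi_i$ with $\max_i|\phi_i(y)|\le|y|\le\sum_i|\phi_i(y)|$. Take $\xi=d^{-1}\sum_it_i\phi_i$, with the $t_i$ independent and uniform on $[-1,1]$. Some $i$ has $|\phi_i(y)|\ge|y|/d$. Given the other coefficients, the event confines $t_i$ to an interval of length at most $2d^2/K$. ∎

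A *hypothesis* $h$ consists of a point $c_h$, an origin-symmetric convex body $Z_h$, and a positive weight. For a family $\mathcal G$ of hypotheses, let $|\cdot|_{\mathcal G}$ be the norm with unit ball $\operatorname{conv}\bigcup_{h\in\mathcal G}Z_h$. Call $\mathcal G$ a *cluster* if $|c_h-c_{h'}|_{\mathcal G}\le D$ for all $h,h'\in\mathcal G$.

**Proposition 2.** *For every finite nonempty family $\mathcal H$ there is a randomized round of at most two tests on an unknown point $c$. The round either deletes at least $1/25$ of the weight, or stops and names some $g\in\mathcal H$. If $c\in c_h+Z_h$ for a given $h\in\mathcal H$, then with probability at least $1-\gamma$ the hypothesis $h$ is not deleted and, if the round stops, $g$ and $h$ belong to a common cluster.*

*Proof.* Scale the total weight to $1$. Before making any test, we construct families $\mathcal H=\mathcal H_0\supset\mathcal H_1\supset\cdots$. Write $|\cdot|_j$ for the norm of $\mathcal H_j$. These norms increase with $j$.

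Suppose $\mathcal H_j$ has weight at least $3/4$. Look for $g_j\in\mathcal H_j$ such that
$$\mathcal S_j=\{h'\in\mathcal H_j:|c_{h'}-c_{g_j}|_j\le4K\}$$
has weight greater than $1/2$. If there is one, set
$$\mathcal H_{j+1}=\{h'\in\mathcal H_j:|c_{h'}-c_{g_j}|_j\le10K^2\}.$$
Continue as long as $\mathcal H_{j+1}$ is a proper subfamily of weight at least $3/4$. The construction ends in one of three ways. In each, $\xi$ is the form of Lemma 8 for $|\cdot|_j$.

*Case 1: there is no $g_j$.* The ordered pairs in $\mathcal H_j$ at distance more than $4K$ have product weight at least $\frac34\cdot\frac14$. So for some fixed outcome $\xi$, the pairs whose values differ by more than $4$ have weight at least $\frac3{16}(1-\gamma)\ge\frac16$.

Let $t_-$ be the least number such that the members of $\mathcal H_j$ with $\xi(c_{h'})\le t_-$ have weight at least $1/25$. Define $t_+$ symmetrically from above. The pairs with a member outside $[t_-,t_+]$ have weight less than $4/25<1/6$. Hence $t_+-t_->4$.

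Compare $\xi(c)$ with the midpoint of this interval, and delete the tail on the opposite side. If $h\in\mathcal H_j$, then $|\xi(c-c_h)|\le1$, so $h$ is never deleted.

*Case 2: $\mathcal H_{j+1}$ has weight less than $3/4$.* Test whether $|\xi(c-c_{g_j})|\le4K+1$. If not, delete $\mathcal S_j$, which cannot contain $h$. If so, delete $\mathcal H\setminus\mathcal H_{j+1}$.

To bound the error, suppose $h\in\mathcal H_i\setminus\mathcal H_{i+1}$ for some $i\le j$. The sets $\mathcal S_i$ and $\mathcal S_j$ intersect, so $|c_{g_i}-c_{g_j}|_i\le8K$. Therefore
$$|c-c_{g_j}|_j\ge|c-c_{g_j}|_i>10K^2-8K-1\ge K(4K+1).$$
The answer is then affirmative with probability at most $\gamma$.

*Case 3: $\mathcal H_{j+1}=\mathcal H_j$.* Test whether $|\xi(c-c_{g_j})|\le10K^2+1$. If not, delete $\mathcal H_j$, which cannot contain $h$. If so, stop and name $g_j$.

If $|c-c_{g_j}|_j>K(10K^2+1)$, the round stops with probability at most $\gamma$. Otherwise every point of $\mathcal G=\mathcal H_j\cup\{h\}$ is within $12K^3$ of $c_{g_j}$ in the norm $|\cdot|_{\mathcal G}$, and $\mathcal G$ is a cluster. ∎

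## 6. The Decision Tree

Combining the two propositions gives the main result.

**Theorem 1.** *Assume (A) and (B), and let $0<\beta\le1/2$. There is a randomized decision tree of depth*
$$O\big(d\log(mL/\beta)\big)$$
*that, on any input $c\in\mathbb R^d$, either reports failure or returns a cell $S$ such that $A_S^{-1}c$ is the coefficient vector of a solution of (2). If $c$ has an admissible solution, that solution is returned with probability at least $1-\beta$.*

*Proof.* We choose $\gamma$ at the end. Set
$$\delta=\frac1{100D},\qquad t=(16\kappa^4KD)^{-4},\qquad \varepsilon=D\kappa t,\qquad \zeta=\kappa\sqrt\varepsilon.$$
Then $\varepsilon\le1$, $t\le\zeta$, and $16\zeta\kappa^2K\le t^{1/4}$.

The tree works in phases. It maintains a set $E$, initially empty, and a weight $W(S)$ on each cell, initially uniform with total $1$. For the analysis, fix an admissible solution $a^*$ for $c$ and a cell $S^*$ containing its support. Assume for now that no random step errs. We will maintain $E\subseteq\operatorname{supp}a^*$.

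*The scale of a phase.* Let $\pi$ be the quotient map by the span of the columns of $A$ indexed by $E$. Give its image the quotient norm, and let $\rho=\max_{i\notin E}a_i^*$. By the choice of $\kappa$,
$$\rho/\kappa\le\|\pi c\|\le\kappa\rho.$$
Draw $\xi$ from Lemma 8 for this norm, and test the sign of $\xi(\pi c)$. If it is zero, the phases end. Otherwise put $\nu=\kappa K|\xi(\pi c)|$.

Except with probability $\gamma$, the phases end only when $\rho=0$, and otherwise $\rho\le\nu\le\kappa^2K\rho$. Thus $\hat a=a^*/\nu$ is normalized. Since the sign is known, $\nu$ is a linear form in $c$. So an affine test on $\pi c/\nu$ is a linear test on $c$.

*The hypotheses.* The *code* of a normalized solution $a$ is the set of pairs
$$\big(i,\lfloor\log_{1+\delta}(1/a_i)\rfloor\big),\qquad i\notin E,\ a_i\ge t.$$
Within one cell, at most $Q=d(1+\log_{1+\delta}(1/t))$ different pairs can occur.

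Create a hypothesis $h$ for each cell $S$ of positive weight and each code of a normalized solution supported in $S$. Choose one such solution $a^h$, and set
$$c_h=\pi Aa^h,\qquad Z_h=\pi\{Ay+e:\ |y|\le\delta(a^h)^\circ,\ \|e\|\le\kappa t\}.$$
If the code has $k$ pairs, give $h$ the weight $\frac12(2Q)^{-k}W(S)$. The weights belonging to $S$ sum to at most $W(S)$.

Let $h^*$ be the hypothesis given by $S^*$ and the code of $\hat a$. Outside $E$, the vectors $\hat a$ and $a^{h^*}$ differ by at most $\delta a_i^{h^*}$ on coded coordinates, and by at most $t$ on the others. Hence $\pi c/\nu\in c_{h^*}+Z_{h^*}$.

*The update.* Apply Proposition 2 to $\pi c/\nu$ repeatedly, until a round stops and names $g$. Replace $W(S)$ by the total weight of the surviving hypotheses belonging to $S$. Add to $E$ every $i$ with $a_i^g\ge4\zeta$.

*Progress.* The hypotheses $g$ and $h^*$ lie in a common cluster. Since $D\delta=1/100$ and $D\kappa t=\varepsilon$, the solutions $a^h$ of this cluster form an $\varepsilon$-tight family. Proposition 1 gives two implications for each $i$ outside the old set $E$:

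- If $a_i^g\ge4\zeta$, then $a_i^{h^*}\ge2\zeta\ge t$. Since the codes agree, $\hat a_i>0$.
- If $\hat a_i\ge16\zeta$, then $a_i^{h^*}\ge8\zeta$, and so $a_i^g\ge4\zeta$.

By the first, $E$ stays inside the support of $a^*$. By the second, the new value of $\rho$ is less than $16\zeta\nu\le t^{1/4}\rho$. Each phase therefore adds an index, and after at most $d$ phases $E=\operatorname{supp}a^*$.

*The number of tests.* An index $i$ appears in the code of $\hat a$ only when $t\rho\le a_i^*\le\rho$. By the decrease of $\rho$, this happens in at most four phases. The codes of $\hat a$ thus contain at most $4d$ pairs in all. It follows that the weight of $h^*$ is always at least
$$\frac{2^{-d}(2Q)^{-4d}}{(d+1)m^d}.$$
The total weight never increases, and each deleting round multiplies it by at most $24/25$. So there are $O(d\log(mQ))$ rounds over all phases. Here $d\le m$ and $Q\le\operatorname{poly}(d,L,1/\gamma)$, because $\log\kappa\le\operatorname{poly}(d,L)$. The number of tests is therefore at most $T=O(d\log(mL/\gamma))$.

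This count holds up to the first error, so the probability of any error is at most $\gamma T$. Taking $\gamma=(\beta/(mL))^{c_0}$, for a large absolute constant $c_0$, makes this at most $\beta$.

*Verification.* Report failure if the phases exceed $T$ tests, if no hypothesis remains, or if the final $E$ lies in no cell. Otherwise choose a cell $S\supseteq E$ and check $A_S^{-1}c\ge0$ with $d$ more tests. Return $S$ if the check succeeds, and report failure if it does not. By Lemma 4, a returned cell always gives a solution. If no error occurred, that solution is $a^*$. ∎

**Corollary 1.** *If $M+M^T$ is positive definite, then (2) can be solved for every real $c$, with no error, using an expected $O(d\log(mL))$ tests. In particular, a linear complementarity problem with a fixed positive definite $m\times m$ matrix takes an expected $O(m\log(mL))$ tests.*

*Proof.* Take $\Omega=\mathbb R^d$. Conditions (A) and (B) are immediate, and a strongly monotone variational inequality on a nonempty closed convex set has a solution [20]. Repeat the tree with $\beta=1/2$ until it returns a cell. ∎

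## 7. The Cost of Screening

We now return to the two instances of Section 2.

**Theorem 2.** *Consider a regular region with $m$ half spaces, and let $d\le\min(m,n+1)$ be the rank of the $f_k$. For $0<\beta\le1/2$ there is a random table of $O(nd)+(mL/\beta)^{O(d)}$ entries with which any real pair $(b,\tau)$ is tested in*
$$O\big(nd+d^2\log(mL/\beta)\big)$$
*operations. The procedure never reports $\bar\mu(b)<\tau$ when this is false. When it is true, the procedure reports it with probability at least $1-\beta$, however small $\tau-\bar\mu(b)$ may be.*

*Proof.* By Lemma 1, Theorem 1 applies to (4). Draw one tree, and store it together with $P$ and, at each leaf, the matrix that maps $c$ to $v$. A ternary tree of the stated depth has $(mL/\beta)^{O(d)}$ nodes.

Computing $c$ takes $O(nd)$ operations, and each test takes $O(d)$. If a cell is returned, compute $v$, and report $\bar\mu(b)<\tau$ exactly when $f-Pv\in\mathcal L$. This takes $O(nd)$ more operations. Both guarantees follow from Lemma 2. ∎

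A single table serves the whole dictionary. The next result shows that no amount of preprocessing removes the term $nd$. We allow randomized computation trees with the operations $+,-,\times,\div$, sign tests, and arbitrary real constants. The proof uses the classical method of counting constants [21].

**Proposition 3.** *Let $n\ge m+2$ and $\psi=0$. For every $N=[n_1,\dots,n_m]$ outside a proper algebraic set, a randomized computation tree with the guarantees of Theorem 2 has depth at least $m(n-m)/2$.*

*Proof.* Let $N$ have rank $m$, and let $\Pi$ be the orthogonal projection onto $\ker N^T$. On the open set where $(N^TN)^{-1}N^Tb>0$ and $\Pi b\ne0$, we have $\bar\mu(b)=\|\Pi b\|_2$. Put $\tau_j=\|\Pi b\|_2+1/j$.

Let the depth be $T$. By Fatou's lemma and Fubini's theorem, there are a tree in the distribution and a reporting path in it with the following property. For a set of $b$ of positive measure, infinitely many of the inputs $(b,\tau_j)$ follow this path.

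The limiting input does not follow the path, since the report would be false. Write each value on the path as a quotient of polynomials by the usual rules. Then some nonzero numerator vanishes on a part of positive measure of the quadric $\tau^2=b^T\Pi b$. This quadric is irreducible, so $\tau^2-b^T\Pi b$ divides that numerator.

The numerator is determined by one of finitely many sequences of operations and at most $2T$ constants. It has finitely many irreducible factors. The projections $\Pi$ that arise in this way therefore form a semialgebraic set of dimension at most $2T$. The variety of all projections of rank $n-m$ has dimension $m(n-m)$. If $2T<m(n-m)$, this confines $N$ to a proper algebraic set. ∎

When the dictionary itself is fixed, as in sparse coding of many signals, every feature with $|b_i^T\tilde\theta|<1$ can be rejected without reading the features at all.

**Theorem 3.** *Let $B$ be an $n\times p$ integer matrix of rank $n$, with entries of absolute value at most $2^L$. There is a randomized procedure that never errs and, for every $x\in\mathbb R^n$ and $\lambda>0$, identifies the set*
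$$\{i:|b_i^T\tilde\theta|=1\}$$
*using an expected $O(n\log(pL))$ tests on $(\lambda,x)$. It computes $\tilde\theta$ and a solution of (1) in an expected $O(n^2\log(pL))$ operations.*

*Conversely, for $n\ge3$ and $p\ge2n$, some dictionary with $L=O(n\log p)$ requires an expected $\Omega(n\log(p/n))$ tests.*

*Proof.* Apply Theorem 1 to (5) with $\beta=1/2$, and repeat with independent trees until a cell is returned. The verification tests reveal the support of the coefficient vector. The largest face of $C$ in this support is the smallest face containing $(\lambda,\lambda\tilde\theta)$, and it determines the required set.

Each $p_F$ used in $v$ is a sum of at most $n$ generators. So Lemma 3 yields $\tilde\theta$ and the nonzero entries of a lasso solution in $O(n^2)$ further operations.

For the lower bound, take $b_i=(1,i,\dots,i^{n-1})^T$ and $k=\lfloor(n-1)/2\rfloor$. For a $k$-subset $U$ of $\{1,\dots,p\}$, let $\theta$ be the coefficient vector of the polynomial
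$$1-\epsilon\prod_{j\in U}(s-j)^2,$$
with $\epsilon>0$ small. Then $b_i^T\theta=1$ on $U$, and $|b_i^T\theta|<1$ elsewhere. For $\lambda=1$ and $x=\theta+\sum_{i\in U}b_i$, the dual solution is $\theta$ and the answer is $U$. A ternary tree that distinguishes these inputs has average depth at least $\log_3\binom pk=\Omega(n\log(p/n))$. ∎

Thus, for dictionaries of polynomial bit length and $p\ge n^{1+\Omega(1)}$, the worst-case number of tests for exact screening is $\Theta(n\log p)$.

## 8. Conclusion

This paper studied the cost of the optimization problem that remains after the symmetry reduction of [6]. Once the region has been preprocessed, a nearly linear number of sign tests selects the correct closed form. When $n\ge m\log(mL)$, testing a feature against $m$ half spaces therefore costs the same, up to a constant, as $m$ inner products. The same argument gives the optimal number of tests for solving the lasso with a fixed dictionary.

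These results concern the work per feature or per signal. The tables are exponential in the dimension of the core problem, and no efficient construction is claimed. It remains open whether the randomization, or the logarithmic dependence on the bit length of the fixed data, can be removed.
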